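# Holonomic rank of Fisher distribution and its polynomial extensions on orbits of compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sei, Shibata, Takemura, Ohara and Takayama found a system of differential equations of holonomic rank 4 for the normalizing constant of Fisher distribution on SO(3). We extend their theorem to the generic orbits of every real representation of every compact connected Lie group, and to exponents that are polynomials of any degree. We give generators of the annihilating ideal and a finite formula for its holonomic rank in terms of roots and weights. The formula covers all real, complex and quaternionic Stiefel manifolds and the matrix Bingham–von Mises–Fisher distribution on SO(p). We evaluate it in closed form for SO(3).

*Keywords: algebraic statistics; Chern–Schwartz–MacPherson class; directional statistics; holonomic rank; Stiefel manifold.*

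## 1 Introduction

In this paper we determine the differential equations, and their holonomic rank, for the normalizing constant

$$c(\theta)=\int_{M}\exp f_\theta(x)\,\mu(dx).$$

Here $M$ is a generic orbit of a compact connected group acting linearly on a Euclidean space, $\mu$ is the uniform distribution, and $\theta$ is the coefficient vector of a polynomial $f_\theta$ of degree $d$. For $d=1$ this is Fisher distribution, and for $d=2$ it is Fisher–Bingham distribution.

The holonomic gradient descent of Nakayama et al. (2011) evaluates such a constant by integrating a Pfaffian system. The least possible size of the system is the holonomic rank of the annihilating ideal of $c$.

The circle gives a simple example. There $f_\theta$ is a trigonometric polynomial of degree $d$. Integration by parts relates any $2d+1$ consecutive Fourier coefficients of $\exp f_\theta$, and the rank is $2d$. This is also the number of complex critical points of $f_\theta$. It can be read off from the weights $\pm1$ of the rotation action on the plane. We shall show that the rank can be read off from the weights in general.

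Sei et al. (2013, Theorems 1 and 2) treated $M=SO(3)$ and $d=1$. For diagonal parameters they found extra equations that lower the rank of Muirhead's system from 8 to 4. They also conjectured that their ideals for $SO(p)$ and for Stiefel manifolds are holonomic. Koyama (2015) proved the conjecture for $SO(p)$ and identified the annihilating ideal. Adamer et al. (2020) extended this to compact groups, and checked by computer that the rank in all nine variables is 4 for $SO(3)$. For the sphere in $\mathbb R^p$ and $d=2$, the rank is $2p$ (Koyama et al., 2014). Görlach et al. (2026) study the corresponding rank problem for tautological systems.

We reduce the rank to the Euler characteristic of a hypersurface complement in the complexified orbit. When the orbit is a matrix group and $f_\theta$ is a general polynomial in all its entries, this Euler characteristic is known from Kiritchenko (2007) and Brion and Joshua (2008), following Kouchnirenko (1976) and Kazarnovskii (1987). Their methods use both left and right translations.

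A general orbit has only the left action. The functions $g\mapsto f_\theta(gv)$ may then have base points on two-sided compactifications of the group, and the answer changes. For example, general quadratics on $SO(3)$ give rank 40, whereas the Bingham–von Mises–Fisher family gives rank 24. Our main result, Theorem 1, accounts for these base points and for stabilizers of positive dimension, in every representation. We know of no earlier formula of this generality. We do not obtain closed forms for the Pfaffian matrices.

The rest of this section collects the facts that we quote. Section 2 describes the models and treats the stabilizer. Section 3 derives the equations and the rank formula. Section 4 applies the formula to rotation groups and Stiefel manifolds.

### 1.1 Notation and preliminary facts

Let a compact connected Lie group $K$ act orthogonally on $V_{\mathbb R}=\mathbb R^N$, and let $G$ and $V$ be the complexifications. For $v\in V_{\mathbb R}$, the orbit $Gv$ is a smooth irreducible closed subvariety of $V$, and $G_v$ is the complexification of $K_v$ (Birkes, 1971; Kempf and Ness, 1979). The *principal* points form a dense open subset of $V_{\mathbb R}$. Their stabilizers are conjugate, and each acts trivially on the normal space of the orbit (Bredon, 1972, Ch. IV).

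Consider a real vector space with a lattice. For a full-dimensional rational simplicial cone $C=\{\ell_1\ge0,\dots,\ell_m\ge0\}$, put

$$\Omega_C=\frac{|\det(\ell_1,\dots,\ell_m)|}{\ell_1\cdots\ell_m}.$$

For any full-dimensional rational polyhedral cone containing no line, define $\Omega_C$ by summing over a triangulation. The result does not depend on the triangulation, so it is additive under subdivision (Brion, 1997, §5.2).

We write $\mathbf c$ and $\mathbf e$ for total Chern classes and Euler classes. If a torus acts on a smooth variety $Y$, an invariant constructible set $A$ has a Chern–Schwartz–MacPherson class $\operatorname{csm}(A)$ in the equivariant cohomology of $Y$. We use the following properties (Ohmoto, 2006; Weber, 2012; Aluffi, 2013).

- **(C1)** The class is additive. It is compatible with proper push-forward of constructible functions, with products, and with restriction to invariant open sets and to subtori. For projective $Y$, in ordinary cohomology, $\int_Y\operatorname{csm}(A)=\chi(A)$.
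- **(C2)** For an invariant simple normal crossing divisor $E$, we have $\operatorname{csm}(Y\setminus E)=\mathbf c(T_Y(-\log E))$. For an equivariant vector bundle $\pi:\mathcal E\to Y$, we have $\operatorname{csm}(\pi^{-1}A)=\pi^*(\mathbf c(\mathcal E)\operatorname{csm}(A))$.
- **(C3)** Let $Y$ be projective, and let $Z_1,\dots,Z_j$ be general members of base point free linear systems with classes $z_i$. In ordinary cohomology,
$$\operatorname{csm}(A\cap Z_1\cap\dots\cap Z_j)=\operatorname{csm}(A)\prod_i\frac{z_i}{1+z_i},\qquad \operatorname{csm}(A\setminus Z_1)=\frac{\operatorname{csm}(A)}{1+z_1}.$$

Finally, let $L'$ be a connected reductive group with maximal torus $T'$, Weyl group $W'$, and opposite maximal unipotent subgroups $N^\pm$. We use toroidal compactifications (Brion and Kumar, 2005, §6.2).

- **(T)** There is a smooth projective $L'\times L'$-equivariant compactification $\bar L$ of $L'$, given by a subdivision of the dominant chamber into unimodular cones. Each maximal cone $\sigma$ gives an open chart
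$$N^-\times A_\sigma\times N^+,\qquad A_\sigma=\operatorname{Spec}\mathbb C[t^{-\ell}:\ell\ge0\text{ on }\sigma],$$
which meets $L'$ in $N^-T'N^+$. The $T'\times T'$-fixed points are the $W'\times W'$-translates of the origins of these charts, and these translates are distinct.

## 2 Fisher distributions on principal orbits

Let $v$ be principal. Put $M=Kv$, $O=Gv$ and $n=\dim O$. For $d\ge1$ we consider the density $\exp f_\theta(x)/c(\theta)$ on $M$, where

$$f_\theta(x)=\sum_{1\le|\beta|\le d}\theta_\beta x^\beta .$$

For $K=SO(p)$ the basic examples are as follows.

- In $\mathbb R^{p\times r}$, the orbit of an orthonormal frame is the Stiefel manifold $V_r(\mathbb R^p)$ if $r<p$, and a copy of $SO(p)$ if $r=p$.
- In the space $\operatorname{Sym}_p$ of symmetric matrices, a generic orbit is a flag manifold, and $d=1$ gives the matrix Bingham distribution.
- In $\mathbb R^{p\times p}\oplus\operatorname{Sym}_p$, the orbit of $(I_p,B)$ is a copy of $SO(p)$. For $d=1$ the density is proportional to $\operatorname{etr}(\Theta^\top X+AXBX^\top)$. This is the matrix Bingham–von Mises–Fisher distribution (Khatri and Mardia, 1977), with parameters $\Theta,A$ and fixed $B$.

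We now define the data that enter the formula. Put $H=G_v$. Let $S\subset T$ be the complexifications of maximal tori of $K_v$ and $K$. Put

$$L=Z_G(S),\quad L'=L/S,\quad T'=T/S,\quad k=\dim T',\quad \kappa=|N_H(S)/S|.$$

Choose a one-parameter subgroup of $S$ on which no nonzero $S$-weight of $\mathfrak g$ or $V$ vanishes. The signs of its weights give a decomposition $V=V_-\oplus V_0\oplus V_+$, where $V_0=V^S$. They also give a parabolic subgroup $P=LU$, where $\mathfrak u$ is the positive part of $\mathfrak g$.

Choose positive roots $\Phi^+$ of $G$ that include the roots of $U$, and let $\Phi_L^+$ be those belonging to $L$. Let $W$ and $W_L$ be the Weyl groups of $G$ and $L$.

Every principal orbit meets $V_0$, and the same data serve for all principal points of $V_0\cap V_{\mathbb R}$. If $H$ is finite, they reduce to $L'=G$, $V_0=V$, $V_+=0$ and $\kappa=|H|$.

The next lemma replaces $O$ by a bundle built from $L'$. Passing to a fixed subspace in this way is in the spirit of Luna and Richardson (1979). The group $P$ acts on $L'$ by left multiplication through $P\to L'$. Put

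$$Y_v=G\times_P\{(l,x): l\in L',\ x\in lv+V_+\}.$$

**Lemma 1.** *The map $[g,l,x]\mapsto gx$ sends $Y_v$ onto $O$, and every fiber has Euler characteristic $\kappa$. Moreover $V_+=\mathfrak u v$, and the weights of $V_0$ span the dual of $\mathfrak t'$.*

*Proof.* Since $v$ is principal, $S$ acts trivially on $V/\mathfrak gv$. Taking positive parts gives $V_+=\mathfrak uv$. Hence $Uv$ is open in $v+V_+$. Orbits of unipotent groups in affine space are closed, so $Uv=v+V_+$.

It follows that $P$ is transitive on the pairs $(l,x)$, and the stabilizer of $(1,v)$ is $S(U\cap H)$. Our map is therefore $G/S(U\cap H)\to G/H$, with fiber $H/S(U\cap H)$. Since $U\cap H$ is an affine space, this fiber has the Euler characteristic of $H/S$. That is the number $\kappa$ of $S$-fixed points of $H/S$.

Finally, a subtorus of $T$ acting trivially on $V_0$ lies in $H$ and commutes with $S$. Hence it lies in $S$. ∎

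## 3 Differential equations and their holonomic rank

We first describe the equations and express their rank as an Euler characteristic. We then compute that Euler characteristic.

### 3.1 The annihilating ideal

Let $D$ be the Weyl algebra in the variables $\theta_\beta$. Let $\partial=(\partial_1,\dots,\partial_N)$ be the derivatives with respect to the coefficients of $x_1,\dots,x_N$. Regard $Z\in\mathfrak g$ as a linear vector field on $V$. Let $I$ be the left ideal generated by

$$A^{(1)}_\beta=\frac{\partial}{\partial\theta_\beta}-\partial^\beta,\qquad A^{(2)}_q=q(\partial),\qquad A^{(3)}_Z=\sum_\beta\theta_\beta\,(Zx^\beta)(\partial). \tag{1}$$

Here $q$ runs through generators of the ideal of $O$, and $Z$ runs through a basis of the Lie algebra of $K$. The following argument is the one used for groups by Koyama (2015) and Adamer et al. (2020), adapted to orbits.

**Proposition 1.** *The module $D/I$ is simple and holonomic, and $I$ is the annihilating ideal of $c$.*

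*Proof.* Write $f=f_\theta$. The first two types of operators annihilate $e^{f(x)}$ for every $x\in M$. The invariance of $\mu$ gives $A^{(3)}_Zc=\int_M Z(e^f)\,d\mu=0$.

The quotient of $D$ by the first two types is $\mathbb C[O][\theta]$, on which $\partial/\partial\theta_\beta$ acts as $\partial/\partial\theta_\beta+x^\beta$. The operator $\nabla_Z=Z+(Zf)$ commutes with this action of $D$, and $A_Z^{(3)}$ has class $\nabla_Z1$. Hence $D/I$ is the quotient of $\mathbb C[O][\theta]$ by the images of the $\nabla_Z$.

The group $H$ has determinant 1 on $V$ and acts trivially on $V/\mathfrak gv$. So $O$ has an invariant volume form $\omega$. Let $d_x$ be the exterior derivative on $O$, and put $\nabla=d_x+d_xf\wedge$. The forms $\iota_Z\omega$ generate $\Omega^{n-1}(O)$, and $\nabla(g\,\iota_Z\omega)=(\nabla_Zg)\,\omega$. Thus $D/I$ is the $n$-th cohomology of

$$\big(\Omega^\bullet(O)[\theta],\nabla\big). \tag{2}$$

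Up to a shift by $n$, this complex is the Fourier transform of the direct image of $\mathcal O_O$ under the closed embedding $x\mapsto(x^\beta)_\beta$. By Kashiwara's equivalence, the direct image is a simple holonomic module in a single degree. The Fourier transform preserves these properties (Hotta et al., 2008, §§1.5, 1.6, 3.2).

So (2) is exact outside degree $n$, and $I$ is holonomic and maximal. Since $c\ne0$, its annihilating ideal is $I$. ∎

**Proposition 2.** *For general $(\theta,t)$, the holonomic rank of $I$ is*

$$\rho(d)=(-1)^n\chi\big(O\setminus\{f_\theta=t\}\big).$$

*It is also the number of critical points of a general $f_\theta$ on $O$. There is a nonzero homogeneous polynomial $\Delta$, involving only the $\theta_\beta$ with $|\beta|=d$, such that $D/I$ is a vector bundle of rank $\rho(d)$ on $\{\Delta\ne0\}$.*

*Proof.* We use the filtration by pole order, as in Adolphson and Sperber (1997) and Yu (2014). Choose a smooth projective compactification $\bar O$ with simple normal crossing boundary $E$, such that $O\subset V$ extends to a morphism $\bar O\to\mathbb P(V\oplus\mathbb C)$. Let $E_\infty$ be the pull-back of the hyperplane at infinity, and let $h$ be its class. The support of $E_\infty$ is $E$, because $O$ is closed in $V$.

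The polynomial $f$ defines a section $\bar f$ of $\mathcal O(dE_\infty)$. Its restriction to $E$ depends only on the part of $f$ of degree $d$. By Bertini's theorem we can choose $\Delta$ so that, on $\mathcal U=\{\Delta\neq0\}$, this section vanishes transversally on every stratum of $E$.

Near a boundary point write $f=\bar f/\prod_i y_i^{e_i}$, where $E=\{\prod y_i=0\}$ and $e_i>0$. Then

$$\Big(\prod_i y_i^{e_i}\Big)d_xf=d_x\bar f-\bar f\sum_ie_i\frac{d_xy_i}{y_i}.$$

If $\bar f\neq0$ at the point, this form has a nonzero residue. If $\bar f=0$, it is nonzero along the stratum. Hence $d_xf$, as a section of $\Omega^1(\log E)(dE_\infty)$, has no zero on $E$. Its zero scheme is complete and lies in the affine variety $O$, so it is finite.

On $\bar O\times\mathcal U$ consider the complexes of relative forms

$$\mathcal F_i^j=\Omega^j(\log E)\big((i+jd)E_\infty\big)\qquad(i\ge0)$$

with differential $\nabla$. The derivative $d_x$ acts as zero on $\mathcal F_i/\mathcal F_{i-1}$. This quotient is therefore the Koszul complex of a nowhere vanishing section on $E_\infty\times\mathcal U$, and it is exact. Passing to the union over $i$, we see that the hypercohomology of $\mathcal F_0$ is the cohomology of (2) over $\mathcal U$.

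Since $\bar O$ is projective, $D/I$ is coherent over $\mathcal O_{\mathcal U}$. It carries a connection, so it is locally free. As (2) is exact outside degree $n$, the rank is

$$\sum_j(-1)^{n-j}\chi\big(\bar O,\Omega^j(\log E)(jdE_\infty)\big).$$

By the Koszul complex of $d_xf$, this sum is the length of the critical scheme. Hence

$$\rho(d)=\int_{\bar O}\mathbf e\big(\Omega^1(\log E)(dE_\infty)\big)=(-1)^n\int_{\bar O}\frac{\mathbf c(T_{\bar O}(-\log E))}{1+dh}. \tag{3}$$

Now (C2) and (C3) give the Euler characteristic. The pairs $(x,\theta)$ with $x$ critical for $f_\theta$ form a vector bundle over $O$. By generic smoothness, the critical scheme is reduced for general $\theta$. ∎

### 3.2 A formula for the rank

Give $\mathfrak t'_{\mathbb R}\times\mathbb R$ the lattice of one-parameter subgroups of $T'\times\mathbb C^*$. Cut the set

$$\{(\xi,s): s\ge0,\ \alpha(\xi)\ge0\text{ for all }\alpha\in\Phi_L^+\}$$

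by the hyperplanes $\nu(\xi)=s$, where $\nu$ runs through the weights of $V_0$. Let $\mathcal C$ be the set of full-dimensional cones obtained. By Lemma 1 they contain no line. For $C\in\mathcal C$, let $V_C$ be the sum of the weight spaces of $V_0$ for which $\nu(\xi)>s$ in the interior of $C$.

A product over $\nu\in V_C$ or $\nu\in V_+$ means a product over weights with multiplicities. Let $a\in\mathfrak t$ have image $\bar a\in\mathfrak t'$, and let $b\in\mathfrak t'$. Write $\langle y\rangle=1-d/y$, and put

$$F(a,b)=\prod_{\alpha\in\Phi^+}\langle-\alpha(a)\rangle\prod_{\alpha\in\Phi_L^+}\langle\alpha(b)\rangle\prod_{\nu\in V_+}\langle1+\nu(a)\rangle\ \sum_{C\in\mathcal C}\Omega_C(b-\bar a,1)\prod_{\nu\in V_C}\frac{\langle1+\nu(a)\rangle}{\langle\nu(b)\rangle},$$

$$\Xi(a,b)=\sum_{w\in W}\sum_{w'\in W_L}F(wa,w'b).$$

**Theorem 1.** *Let $V_{\mathbb R}$ be any orthogonal representation of a compact connected Lie group $K$. For every $v$ outside a proper algebraic subset of $V_{\mathbb R}$, and every $d\ge1$, the following hold on the orbit $Kv$.*

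1. *The operators (1) generate the annihilating ideal of $c$. This ideal is holonomic, and its singular locus lies in a hypersurface $\Delta=0$ that involves only the coefficients of degree $d$.*
2. *The rational function $\Xi$ is regular at the origin, and the holonomic rank is*
$$\rho(d)=\frac{(-1)^{n+k}\,d^{\,k}}{\kappa}\ \Xi(0,0). \tag{4}$$

The idea is to let $v$ vary. This restores the right action of $L'$, so the Euler characteristic can be localized at fixed points as in Weber (2012). Near each fixed point the problem becomes toric. The hyperplanes $\nu(\xi)=s$ were suggested by the pavings of affine Springer fibers in Goresky et al. (2006), although we use no result from that paper.

*Proof.* Part 1 follows from Propositions 1 and 2. We prove part 2 in five steps.

*Step 1: the family of orbits.* Take $\bar L$ as in (T), and put $\mathcal B=G\times_P\bar L$. Define

$$\mathcal Y=\{([g,l],v,gx): g\in G,\ l\in L',\ v\in V_0,\ x\in lv+V_+\}\subset\mathcal B\times V_0\times V.$$

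Its fiber over $v$ is $Y_v$. It is invariant under the action of $G\times L'$ given by

$$(g',l')\cdot([g,l],v,y)=([g'g,\,l\,l'^{-1}],\ l'v,\ g'y).$$

Put $\mathbb P=\mathbb P(V\oplus\mathbb C)$, with hyperplane class $h$. Regard $\mathcal Y$ as a subset of $\mathcal B\times\mathbb P(V_0\oplus\mathbb C)\times\mathbb P$. Let $\gamma$ be the restriction of $\operatorname{csm}(\mathcal Y)$ to $\mathcal B\times\{0\}\times\mathbb P$.

A general point of $V_0$ is the intersection of $\dim V_0$ general hyperplanes, and the corresponding factor in (C3) is the class of a point. So in ordinary cohomology $\operatorname{csm}(Y_v)=\gamma$ for all $v$ in a dense Zariski open set $V_0'\subset V_0$. For principal $v\in V_0'\cap V_{\mathbb R}$, Proposition 2, Lemma 1 and (C3) give

$$(-1)^n\kappa\,\rho(d)=\chi\big(Y_v\setminus\{f_\theta=t\}\big)=\int_{\mathcal B\times\mathbb P}\frac{\gamma}{1+dh}. \tag{5}$$

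The union of the $K$-orbits of these points is semialgebraic and dense in $V_{\mathbb R}$. Its complement therefore lies in a proper algebraic subset, which does not depend on $d$.

*Step 2: an equivariant integral.* Consider the punctured cone

$$\hat{\mathcal Y}=\{(\zeta,v,x_0y,x_0):(\zeta,v,y)\in\mathcal Y,\ x_0\ne0\}\subset\mathcal B\times V_0\times V\times\mathbb C.$$

Let $\mathbb C^*$ scale the last two factors. We work equivariantly for $T\times T'\times\mathbb C^*$, with parameters $(a,b,u)$. The factor $V_0$ has weights $\nu(b)$, and the factor $V$ has weights $u+\nu(a)$. Let $\hat\gamma$ be the restriction of $\operatorname{csm}(\hat{\mathcal Y})$ to $\mathcal B\times\{0\}$, and put

$$\Psi(a,b,u)=\frac{1}{\mathbf e(V)\,\mathbf c(V_0)}\int_{\mathcal B}\hat\gamma .$$

The integral is a polynomial, so $\Psi$ is regular at $a=b=0$ whenever $u\neq0$.

The line bundle $\mathcal O_{\mathbb P}(-1)$ has Chern class $u-h$, and its total space maps properly to $V\oplus\mathbb C$. The set $\hat{\mathcal Y}$ is the isomorphic image of the complement of the zero section over $\mathcal Y$. By (C1) and (C2), this complement has class

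$$(1+u-h)\operatorname{csm}(\mathcal Y)-(u-h)\operatorname{csm}(\mathcal Y)=\operatorname{csm}(\mathcal Y).$$

The normal bundle of $\mathcal O(-1)$ in the trivial bundle $V\oplus\mathbb C$ has Euler class $u\,\mathbf e(V)/(u-h)$. Pushing forward gives $\hat\gamma=\mathbf e(V)\int_{\mathbb P}\gamma\,u/(u-h)$. Thus (5) becomes

$$(-1)^n\kappa\,\rho(d)=\Psi(0,0,-1/d). \tag{6}$$

*Step 3: the charts.* We apply the localization formula on $\mathcal B$. By (T), its fixed points are indexed by $(w,w',\sigma)$, where $w\in W$, $w'\in W_L$ and $\sigma$ is a maximal cone. By equivariance under $G\times L'$, it suffices to compute the contribution for $w=w'=1$ and then symmetrize.

Let $N_G^-$ be the negative maximal unipotent subgroup of $G$. The fixed point has the chart

$$N_G^-\times A_\sigma\times N^+\longrightarrow\mathcal B,\qquad(n_1,t,n_2)\mapsto[n_1,tn_2].$$

The tangent weights on the first factor are $-\alpha(a)$ for $\alpha\in\Phi^+$. On the last factor they are $\alpha(b)$ for $\alpha\in\Phi_L^+$. A coordinate $t^{-\ell}$ of $A_\sigma$ gives the tangent weight $\ell(z)$, where $z=b-\bar a$.

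Over this chart, replace $v$ by $n_2v$ and replace $y\in V$ by $n_1^{-1}y$. This change of coordinates is equivariant and linear on the fibers. It identifies $\hat{\mathcal Y}$ with $N_G^-\times N^+\times\mathcal T$, where

$$\mathcal T=\{(t,v,y,x_0): t\in T',\ x_0\ne0,\ y\in x_0tv+V_+\}\subset A_\sigma\times V_0\times V\times\mathbb C.$$

The contribution of the fixed point to $\Psi$ is therefore

$$\prod_{\alpha\in\Phi^+}\frac{1-\alpha(a)}{-\alpha(a)}\prod_{\alpha\in\Phi_L^+}\frac{1+\alpha(b)}{\alpha(b)}\cdot J_\sigma,\qquad J_\sigma=\frac{\operatorname{csm}(\mathcal T)|_0}{\mathbf e(T_0A_\sigma)\,\mathbf e(V)\,\mathbf c(V_0)}. \tag{7}$$

*Step 4: the toric computation.* Let $(\xi,s)$ stand for the one-parameter subgroup $\epsilon\mapsto(t,x_0)=(\epsilon^{-\xi},\epsilon^s)$. Then $A_\sigma\times\mathbb C$ is the toric variety of the cone $\sigma\times\mathbb R_{\ge0}$. Choose a unimodular subdivision of this cone that refines the hyperplanes $\nu(\xi)=s$. It gives a smooth toric variety $\mathcal X$ with a proper map to $A_\sigma\times\mathbb C$.

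Choose a weight basis of $V_0$. For a basis vector of weight $\nu$, the equation of $\mathcal T$ is $y_\nu=x_0t^\nu v_\nu$. The monomial $x_0t^\nu$ has order $s-\nu(\xi)$, and this linear form has constant sign on each cone. So the monomial extends to a morphism $\mathcal X\to\mathbb P^1$. The equation then defines a line subbundle $\mathcal L_\nu$ of the trivial bundle on $\mathcal X$ with coordinates $(v_\nu,y_\nu)$.

Let $\mathcal E\subset\mathcal X\times(V_0\oplus V)$ be the sum of these line bundles and $V_+$. Its restriction to the open torus maps isomorphically onto $\mathcal T$. The logarithmic tangent bundle of $\mathcal X$ is equivariantly trivial. Hence, by (C1) and (C2), $\operatorname{csm}(\mathcal T)$ is the push-forward from $\mathcal X\times V_0\times V$ of

$$\mathbf c(\mathcal E)\ \mathbf e\big((V_0\oplus V)/\mathcal E\big).$$

Consider the fixed point of $\mathcal X$ belonging to a maximal cone $\tau$, and let $C(\tau)\in\mathcal C$ be the cone containing $\tau$. The inverse of the product of its tangent weights is $\Omega_\tau(z,u)$. If $\nu\in V_{C(\tau)}$, then $x_0t^\nu=\infty$ at this point, and $\mathcal L_\nu$ is the $y_\nu$-axis, of weight $u+\nu(a)$. Otherwise $x_0t^\nu=0$, and $\mathcal L_\nu$ is the $v_\nu$-axis, of weight $\nu(b)$.

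In the second case the factors belonging to $\nu$ cancel against those in $\mathbf e(V)\mathbf c(V_0)$. The factors from $V_-$ cancel as well. Localization for the proper map $\mathcal X\to A_\sigma\times\mathbb C$ gives

$$J_\sigma=u\prod_{\nu\in V_+}\frac{1+u+\nu(a)}{u+\nu(a)}\ \sum_\tau\Omega_\tau(z,u)\prod_{\nu\in V_{C(\tau)}}\frac{1+u+\nu(a)}{u+\nu(a)}\cdot\frac{\nu(b)}{1+\nu(b)}. \tag{8}$$

*Step 5: summation.* As $\sigma$ varies, the cones $\tau$ subdivide the cones of $\mathcal C$. By additivity of $\Omega$, the sum of (8) over $\sigma$ is the same expression summed over $C\in\mathcal C$.

Put $u=-1/d$, and replace $(a,b)$ by $(ua,ub)$. We have $(1+uy)/(uy)=\langle y\rangle$. Since $\Omega_C$ is homogeneous of degree $-k-1$, we also have $u\,\Omega_C(uz,u)=(-d)^k\Omega_C(z,1)$. Symmetrizing (7) now gives

$$\Psi(-a/d,-b/d,-1/d)=(-d)^k\,\Xi(a,b).$$

Hence $\Xi$ is regular at the origin, and (6) gives (4). ∎

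**Corollary 1.** *The least size of a Pfaffian system with rational coefficients that has $c$ as a component of a solution is (4). It is a polynomial in $d$ of degree $n$, whose leading coefficient is the degree of the orbit $O$. On each ray $t\mapsto t\theta$ with $\Delta(\theta)\ne0$, the system can be written with coefficients in $\mathbb C[t,t^{-1}]$.*

*Proof.* Since $D/I\cong Dc$, the derivatives of $c$ span a space of dimension $\rho(d)$ over $\mathbb C(\theta)$. The second assertion follows from (3). The third holds because every algebraic vector bundle on $\mathbb C^*$ is trivial. ∎

**Remark 1.** A cone with $\dim V_C>|\Phi_L^+|$ can be omitted in computing $\Xi(0,0)$. Indeed, fix a general $a$. The product over $V_C$ vanishes to order $\dim V_C$ at $b=0$. Symmetrizing over $W_L$ with the denominator $\prod\alpha(b)$ lowers this order by at most $|\Phi_L^+|$. So the cone contributes nothing to $\Xi(a,0)$.

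**Remark 2.** The exceptional set in Theorem 1 cannot be dropped. Let $SO(2)$ rotate two planes with speeds 1 and 2. A generic orbit has rank $4d$. A circle in the first plane is also a principal orbit, but it has rank $2d$.

## 4 Application to rotation groups and Stiefel manifolds

An invertible linear map commuting with $K$ only changes the parameters linearly. In particular, all orbits of matrices of rank $r$ in $\mathbb R^{p\times r}$ have the same holonomic rank. Theorem 1 therefore applies to $V_r(\mathbb R^p)$ and $SO(p)$ themselves, and likewise to complex and quaternionic Stiefel manifolds. It also applies to the Bingham–von Mises–Fisher distribution with generic $B$.

### 4.1 Representations of SO(3)

Normalize the weights so that $\mathbb R^3$ has weights $1,0,-1$. Let $m_1\ge m_2\ge\cdots$ be the positive weights of $V$, and suppose there are at least two. This excludes only $0$ and $\mathbb R^3$, up to trivial summands. By Lemma 1 the principal stabilizer is finite, of order $\kappa$.

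**Corollary 2.** *With $m=m_1$ and $l=m_2$, the rank on a generic orbit is*

$$\rho(d)=\frac{4md}{\kappa}\Big\{l(m+l)d^2+(m-l-1)\big((m+l)d-1\big)\Big\}.$$

*Proof.* Here $n=3$ and $k=1$. The cones lie over the intervals with endpoints $0,1/m_1,1/m_2,\dots,\infty$. The interval $[\xi_0,\xi_1]$ has $\Omega(z,1)=1/(z-\xi_0)+1/(\xi_1-z)$. Put $q_j=\langle1+m_ja\rangle/\langle m_jb\rangle$. Collecting the terms at each endpoint, the sum over $\mathcal C$ becomes

$$\frac1{b-a}+R(a,b),\qquad R=\sum_jq_1\cdots q_{j-1}\frac{m_jd}{(1+m_ja)(d-m_jb)}.$$

The first term disappears when we sum over the signs of $a$ and $b$, because

$$\frac{\langle-a\rangle\langle b\rangle}{b-a}=\frac d{ab}+\frac{ab-d^2}{ab(b-a)}.$$

The function $R$ is regular at the origin, so $\Xi(0,0)=4(1+d\partial_a)(1-d\partial_b)R(0,0)$. Each $q_j$ is divisible by $b$, and hence

$$(1-d\partial_b)R\,\big|_{b=0}=\frac{m-m^2}{1+ma}-\frac{ml(d-1-ma)}{(1+ma)(1+la)}.$$

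Applying $1+d\partial_a$ at $a=0$ gives the formula. ∎

For $SO(3)\subset\mathbb R^{3\times3}$ we have $m=l=\kappa=1$, so $\rho(d)=4d(2d^2-2d+1)$. The values for $d=1,2,3$ are 4, 40 and 156. For the Bingham–von Mises–Fisher distribution we have $(m,l,\kappa,d)=(2,1,1,1)$, and the rank is 24.

For an irreducible representation with $m\ge2$ we obtain $\kappa\rho(d)=2m(2m-1)(2m-2)d^3$. The coefficient agrees with the classical count for orbits of binary forms of degree $2m$ (Aluffi and Faber, 1993).

**Remark 3.** The value $\rho(1)=4$ gives the rank statement of Sei et al. (2013, Theorem 1) without a Gröbner basis computation. Near a diagonal matrix with distinct $\theta_{ii}^2$, the solutions of $I$ are invariant under left and right rotations. So four independent solutions remain independent on the diagonal. They satisfy Muirhead's equations and the extra equations of that theorem, since these belong to the restriction of $I$. Those equations express all second derivatives through derivatives of order at most one, so their rank is exactly 4.

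### 4.2 The Bingham–von Mises–Fisher distribution on SO(4)

Let $d=1$. The dominant chamber is $\xi_1\ge|\xi_2|$. First take $V_{\mathbb R}=\operatorname{Sym}_4$, whose nonzero weights are $\pm2\xi_1$, $\pm2\xi_2$ and $\pm\xi_1\pm\xi_2$. The critical points of $Y\mapsto\operatorname{tr}AY$ on a generic orbit are the 24 points that commute with $A$. Since $\kappa=8$, we have $\Xi(0,0)=192$.

Adding $\mathbb R^{4\times4}$ adds the weights $\pm\xi_1,\pm\xi_2$, each four times. By Remark 1, this removes the part $\xi_1\ge s$ from the sum and leaves the rest unchanged. In that part, only two cones had at most two weights, namely

$$\{\xi_1\ge s,\quad \xi_1\mp\xi_2\le s,\quad \pm2\xi_2\le s\}.$$

Each has $\Omega(0,1)=-1$. With a suitable labelling of the two positive roots, its weights are $\alpha_1+\alpha_2$ and $\alpha_1$. The sum of $(\alpha_1+\alpha_2)\alpha_1/(\alpha_1\alpha_2)$ over $W$ is 4, so each cone contributed $-4\cdot4=-16$.

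Now $\kappa=1$, so the rank for generic $B$ is $192+32=224$. Thus the linear term creates 32 complex critical points beyond the 192 that the quadratic term has on the group. On $SO(3)$ it creates none.

### 4.3 Stiefel manifolds

For $V_r(\mathbb R^p)$ with $r<p$, write $p-r=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$. The data in (4) are $L'=SO(r+\varepsilon,\mathbb C)$ and $V_0=\mathbb C^{(r+\varepsilon)\times r}$. The weights of $V_+$ are $a_1,\dots,a_m$, each $r$ times, and $\kappa$ is the order of the Weyl group of $SO(p-r)$.

For example, on $V_2(\mathbb R^4)$ only one cone contributes, and we may take

$$F(a,0)=\langle-a_1-a_2\rangle\langle a_2-a_1\rangle\langle1+a_1\rangle^2\,\frac{2}{1-a_2^2}.$$

Summing over the four elements of $W$ gives

$$\rho(d)=4d\,(2d^4-4d^3+5d^2-4d+2).$$

The values for $d=1,2,3$ are 4, 112 and 1068. The leading coefficient 8 is the degree found by Brysiewicz and Gesmundo (2019).

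For $d=1$ we also obtain the conjecture of Sei et al. (2013, §3.1.2) on Stiefel manifolds. The case $r=p$ is in Adamer et al. (2020).

**Corollary 3.** *For $r<p$, the ideal given by Sei et al. for Fisher distribution on $V_r(\mathbb R^p)$ is the full annihilating ideal. It is holonomic, of rank $2^r$.*

*Proof.* The entries of $X^\top X-I_r$ generate the ideal of $O$. So their ideal contains the operators (1). It annihilates $c$, and hence equals $I$ by Proposition 1.

The critical points of $\operatorname{tr}\Theta^\top X$ are the matrices $X=\Theta\Lambda^{-1}$ with $\Lambda$ symmetric and $\Lambda^2=\Theta^\top\Theta$. For general $\Theta$ there are $2^r$ of them, as in Lai et al. (2025). Proposition 2 gives the rank. ∎

## References

Adamer, M. F., Lőrincz, A. C., Sattelberger, A.-L. and Sturmfels, B. (2020). Algebraic analysis of rotation data. *Algebraic Statistics* 11. arXiv:1912.00396.

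Adolphson, A. and Sperber, S. (1997). On twisted de Rham cohomology. *Nagoya Math. J.* 146.

Aluffi, P. (2013). Euler characteristics of general linear sections and polynomial Chern classes. *Rend. Circ. Mat. Palermo* 62.

Aluffi, P. and Faber, C. (1993). Linear orbits of $d$-tuples of points in $\mathbb P^1$. *J. Reine Angew. Math.* 445.

Birkes, D. (1971). Orbits of linear algebraic groups. *Ann. of Math.* 93.

Bredon, G. E. (1972). *Introduction to Compact Transformation Groups.* Academic Press.

Brion, M. (1997). Equivariant Chow groups for torus actions. *Transform. Groups* 2.

Brion, M. and Joshua, R. (2008). Equivariant Chow ring and Chern classes of wonderful symmetric varieties of minimal rank. *Transform. Groups* 13.

Brion, M. and Kumar, S. (2005). *Frobenius Splitting Methods in Geometry and Representation Theory.* Birkhäuser.

Brysiewicz, T. and Gesmundo, F. (2019). The degree of Stiefel manifolds. arXiv:1909.10085.

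Goresky, M., Kottwitz, R. and MacPherson, R. (2006). Purity of equivalued affine Springer fibers. *Represent. Theory* 10.

Görlach, P., Reichelt, T., Sevenheck, C., Steiner, A. and Walther, U. (2026). Tautological systems, homogeneous spaces and the holonomic rank problem. *J. Éc. polytech. Math.* 13, 519–591.

Hotta, R., Takeuchi, K. and Tanisaki, T. (2008). *D-Modules, Perverse Sheaves, and Representation Theory.* Birkhäuser.

Kazarnovskii, B. Ya. (1987). Newton polyhedra and the Bezout formula for matrix-valued functions of finite-dimensional representations. *Funct. Anal. Appl.* 21.

Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. *Lecture Notes in Math.* 732.

Khatri, C. G. and Mardia, K. V. (1977). The von Mises–Fisher matrix distribution in orientation statistics. *J. Roy. Statist. Soc. B* 39.

Kiritchenko, V. (2007). On intersection indices of subvarieties in reductive groups. *Mosc. Math. J.* 7.

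Kouchnirenko, A. G. (1976). Polyèdres de Newton et nombres de Milnor. *Invent. Math.* 32.

Koyama, T. (2015). The annihilating ideal of the Fisher integral. arXiv:1503.05261.

Koyama, T., Nakayama, H., Nishiyama, K. and Takayama, N. (2014). The holonomic rank of the Fisher–Bingham system of differential equations. *J. Pure Appl. Algebra* 218. arXiv:1205.6144.

Lai, Z., Lim, L.-H. and Ye, K. (2025). Euclidean distance degree in manifold optimization. arXiv:2502.10336.

Luna, D. and Richardson, R. W. (1979). A generalization of the Chevalley restriction theorem. *Duke Math. J.* 46.

Nakayama, H., Nishiyama, K., Noro, M., Ohara, K., Sei, T., Takayama, N. and Takemura, A. (2011). Holonomic gradient descent and its application to the Fisher–Bingham integral. *Adv. in Appl. Math.* 47, 639–658.

Ohmoto, T. (2006). Equivariant Chern classes of singular algebraic varieties with group actions. *Math. Proc. Cambridge Philos. Soc.* 140.

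Sei, T., Shibata, H., Takemura, A., Ohara, K. and Takayama, N. (2013). Properties and applications of Fisher distribution on the rotation group. *J. Multivariate Anal.* 116, 440–455. arXiv:1110.0721.

Weber, A. (2012). Equivariant Chern classes and localization theorem. *J. Singul.* 5.

Yu, J.-D. (2014). Irregular Hodge filtration on twisted de Rham cohomology. *Manuscripta Math.* 144.
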